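# The Sample Complexity of Bayesian Persuasion: Tight Rates for Hidden and Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many samples from an unknown prior are needed to learn a near-optimal signaling scheme. The receiver has $n$ actions and the state space is unrestricted. Every recommendation must be an $\varepsilon$-best response, and the sender may lose $\gamma$ in expected utility. In the black-box model of Dughmi and Xu, where the receiver does not see the samples, the answer is $\Theta(n^{3/2}/(\varepsilon\gamma))$ for $n\le\varepsilon^{-2}$ and $\Theta(n(1+\ln(n\varepsilon^2))/(\varepsilon^2\gamma))$ otherwise. The previous bound, for $\gamma=\varepsilon$, was $O(n^2\varepsilon^{-4}\ln(n/\varepsilon))$. If the learned scheme must remain obedient with probability $1-\delta$ when the samples are published, the answer is $\Theta(n\ln(n/\delta)/(\varepsilon^2\gamma))$, attained by a one-pass algorithm based on game dynamics. Our main technical tool is a trimming theorem. From any number of i.i.d. centered vectors in $[-1,1]^n$, discarding $O(\sqrt n/\varepsilon)$ total weight in expectation brings every coordinate of the average down to $\varepsilon$.

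## 1 Introduction

Bayesian persuasion [KG11] is the standard model of an informed party making recommendations to a self-interested one. A sender observes a random state and recommends one of $n$ actions to a receiver. The receiver complies if the scheme is *obedient*: over the occasions on which an action is recommended, that action is best for the receiver on average. Like calibration, obedience is a statistical constraint conditioned on the algorithm's own output. Subject to it, the sender maximizes their own utility.

The optimal scheme depends on the distribution of the state, which is often known only through data. Dughmi and Xu [DX16] showed that sample access suffices however large the state space is. With $O(n^2\varepsilon^{-4}\ln(n/\varepsilon))$ samples, their scheme is $\varepsilon$-obedient and loses at most $\varepsilon$ in utility. They also showed that neither relaxation can be removed. To our knowledge, the correct dependence on $n$ and $\varepsilon$ has remained open. We determine it in this paper.

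The difficulty is that obedience is required of every recommendation, including rare ones. Estimating the receiver's incentives after a single recommendation takes about $\varepsilon^{-2}\ln n$ occurrences of that recommendation. We show that the sender must pay this price if the data are public. If the data are hidden, the sender can instead correct the sampling noise by withholding the recommendation on a few well-chosen states, which can be much cheaper.

We make three contributions, summarized in Table 1.

**1) The rate for hidden samples.** Define
$$
M(n,\varepsilon)=\begin{cases}\sqrt n/\varepsilon,& n\varepsilon^2\le 1,\\ (1+\ln(n\varepsilon^2))/\varepsilon^2,& n\varepsilon^2>1.\end{cases}
$$
In the model of [DX16], the sample complexity is $\Theta(nM(n,\varepsilon)/\gamma)$ (Theorems 4.1 and 5.3). The upper bound is a new analysis of their linear program. The lower bound applies to all learners.

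**2) A trimming theorem.** Section 3 shows that an i.i.d. sample of any size can be balanced by discarding $O(M(n,\varepsilon))$ weight in expectation (Theorem 3.1).

**3) The rate for public samples.** When the realized scheme must itself be obedient, the sample complexity is $\Theta(n\ln(n/\delta)/(\varepsilon^2\gamma))$ (Theorems 4.2 and 5.4). For fixed $n$ and $\delta$, hiding the data therefore saves a factor of order $1/\varepsilon$. For fixed $\delta$ and $n\ge\varepsilon^{-3}$, it saves only a constant factor.

| Samples | Previous result ($\gamma=\varepsilon$) | Our result ($\gamma=\varepsilon$) | Reference |
|---|---|---|---|
| Hidden, $n\le\varepsilon^{-2}$ | $O(n^2\varepsilon^{-4}\ln(n/\varepsilon))$ [DX16] | $\Theta(n^{3/2}\varepsilon^{-2})$ | Thms 4.1, 5.3 |
| Hidden, $n>\varepsilon^{-2}$ | $O(n^2\varepsilon^{-4}\ln(n/\varepsilon))$ [DX16] | $\Theta(n\varepsilon^{-3}(1+\ln(n\varepsilon^2)))$ | Thms 4.1, 5.3 |
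| Public | None known to us | $\Theta(n\varepsilon^{-3}\ln(n/\delta))$ | Thms 4.2, 5.4 |

*Table 1: Sample complexity of persuasion with $n$ actions and an unrestricted state space. The obedience tolerance is $\varepsilon$, the utility loss is $\gamma$, and $\delta$ is the probability that a public scheme fails to be obedient.*

### 1.1 Related Work

The closest work is [DX16]. The hidden-sample model, the linear program of Theorem 4.1 and the exchangeability proof of its obedience are theirs. Later work on unknown priors mostly concerns repeated interaction over a finite state space. Zu, Iyer and Xu [ZIX21] obtain nearly tight regret in the number of rounds under regularity conditions. Li and Lin [LL24] learn from the receiver's actions, and Bacchiocchi et al. [BBC+24] also allow unknown receiver utilities. Our bounds require no regularity and do not depend on the number of states.

The algorithm of Theorem 4.2 pairs a pointwise best response, which needs no samples, with a no-regret opponent that uses one sample per round. Such dynamics are used for multicalibration by Gupta et al. [GJN+22] and by Haghtalab, Jordan and Zhao [HJZ23]. Error bounds that shrink with the frequency of an event appear in [HJZ23, NRRX23]. Our update is that of Prod [CMS07], and the best response has the Lagrangian form studied in [DNPW19]. The analysis combines a drift-plus-penalty argument [Nee10] with testing by betting [WR24].

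The trimming theorem uses offset symmetrization [LRS15] and Maurey's empirical method [Pis81]. Related estimates underlie row sampling for $\ell_1$ subspaces [Tal90, CP15], where random sampling costs a logarithmic factor. We avoid this factor by using the bound on individual entries. The function $M(n,\varepsilon)$ is also the size of the $\varepsilon$-approximations that Spencer's theorem [Spe85] gives for $n$ sets, although our proof does not use that theorem.

## 2 Preliminaries

We write $\Delta_n$ for the probability simplex, $a_+=\max\{a,0\}$, and $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Vector norms are $\|\cdot\|_p$, and norms of random variables are $\|\cdot\|_{L_p}$. Inequalities between vectors are coordinatewise.

### 2.1 Persuasion

A *state* is a pair $\theta=(s,r)\in[0,1]^n\times[0,1]^n$ listing the sender's and the receiver's payoff for each action. A *prior* $\mu$ is any distribution over states. The receiver's gain from playing $j$ instead of $i$ is $v_{ij}(\theta)=r_j-r_i$. A *scheme* is a measurable map $\varphi$ from states to $\Delta_n$, and its utility is $U_\mu(\varphi)=\mathbb E_{\theta\sim\mu}\sum_i\varphi_i(\theta)s_i$.

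**Definition 2.1.** A scheme is *$\varepsilon$-obedient* under $\mu$ if
$$
\mathbb E_{\theta\sim\mu}\big[\varphi_i(\theta)\,(v_{ij}(\theta)-\varepsilon)\big]\le0\qquad\text{for all }i,j\in[n].\tag{1}
$$
We write $\mathrm{OPT}(\mu)$ for the supremum of $U_\mu$ over $0$-obedient schemes.

Let $b(\theta)$ be the first action maximizing $r_i$. We call it the *honest* recommendation. Since $v_{b(\theta)j}(\theta)\le0$ for every $j$, we have the following.

**Fact 2.2.** Suppose a nonnegative map $\varphi$ with $\sum_i\varphi_i\le1$ satisfies (1). Assigning the remaining probability at each $\theta$ to $b(\theta)$ gives an $\varepsilon$-obedient scheme.

### 2.2 Learning from Samples

A $K$-sample *learner* receives $S\sim\mu^K$ and returns a scheme $\varphi^S$, possibly using random coins. The scheme is then applied to a fresh state. Expectations over $S$ include the coins.

**Definition 2.3 (Hidden samples [DX16]).** A learner is an *$(\varepsilon,\gamma)$-hidden learner* if, for every prior $\mu$, the averaged scheme $\mathbb E_S\varphi^S$ is $\varepsilon$-obedient and $\mathbb E_SU_\mu(\varphi^S)\ge\mathrm{OPT}(\mu)-\gamma$.

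Here the samples are part of the sender's private randomness. A receiver who sees them instead evaluates the realized scheme.

**Definition 2.4 (Public samples).** A learner is an *$(\varepsilon,\gamma,\delta)$-public learner* if, for every prior $\mu$, the scheme $\varphi^S$ is $\varepsilon$-obedient with probability at least $1-\delta$ and $\mathbb E_SU_\mu(\varphi^S)\ge\mathrm{OPT}(\mu)-\gamma$.

## 3 Tools for Balancing a Sample by Trimming

A scheme that is obedient under the prior is usually not obedient on a sample. The following theorem bounds how much of the sample must be set aside to repair one recommendation.

**Theorem 3.1 (Trimming).** *Let $\varepsilon\in(0,1]$, and let $v_1,\dots,v_m$ be i.i.d. in $[-1,1]^n$ with $\mathbb Ev_1\le0$. Define*
$$
Z=\min\Big\{\sum_{t=1}^m(1-w_t)\;:\;w\in[0,1]^m,\ \sum_{t=1}^m w_t(v_t-\varepsilon\mathbf 1)\le0\Big\}.
$$
*Then $\mathbb EZ\lesssim M(n,\varepsilon)$ for every $m$.*

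Keeping either the whole sample or none of it gives $\mathbb EZ\lesssim\varepsilon^{-2}\ln(2n)$ by Hoeffding's inequality. To improve on this, we perturb all the weights slightly.

**Duality.** Put $x_t=(v_t-\mathbb Ev_t)/2$. These vectors are centered, lie in $[-1,1]^n$, and satisfy $v_t\le2x_t$. For $\alpha\in(0,1/2]$, define
$$
Y_\alpha=\max_{\lambda\in\Delta_n}\sum_{t=1}^m\big(\lambda\cdot x_t-\alpha|\lambda\cdot x_t|\big).
$$

**Lemma 3.2.** *If $Y_\alpha\le\varepsilon m/4$, then $Z\le2\alpha m$.*

*Proof.* By the minimax theorem,
$$
Y_\alpha=\max_{\lambda\in\Delta_n}\min_{c\in[-\alpha,\alpha]^m}\sum_t(1+c_t)\,\lambda\cdot x_t=\min_{c\in[-\alpha,\alpha]^m}\max_{j}\sum_t(1+c_t)x_{t,j}.
$$
A minimizer $c$ therefore satisfies $\sum_t(1+c_t)v_{t,j}\le\varepsilon m/2\le\varepsilon\sum_t(1+c_t)$ for every $j$. The weights $w_t=(1+c_t)/(1+\alpha)$ are feasible and lie in $[1-2\alpha,1]$. ∎

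**Entropy.** The penalty in $Y_\alpha$ restricts attention to directions $\lambda$ for which $\sum_t|\lambda\cdot x_t|$ is small. The next lemma measures the set of such directions. Throughout, let
$$
\ell=1+\ln(1+n/m).
$$
For $T\subset\mathbb R^m$, let $\mathcal N(T,u)$ be the least number of parts of Euclidean diameter at most $u$ into which $T$ can be partitioned. Put $J(T)=\int_0^\infty\sqrt{\ln\mathcal N(T,u)}\,du$.

**Lemma 3.3.** *Let $V\in[-1,1]^{m\times n}$ and $0<R\le m$. If $T_R=\{V\lambda:\lambda\in\Delta_n,\ \|V\lambda\|_1\le R\}$ is nonempty, then*
$$
J(T_R)\lesssim\min\big\{n^{1/4}R^{1/2},\ (m\ell R)^{1/3}\big\}.
$$

The proof is in Appendix A. The first bound does not depend on $m$, which is what yields the rate $\sqrt n/\varepsilon$.

**Lemma 3.4.** *For every $\alpha\in(0,1/2]$, we have $\|(Y_\alpha)_+\|_{L_4}\lesssim\min\{\sqrt n/\alpha,\ \sqrt{m\ell/\alpha}\}$.*

*Proof.* Let $\psi(a)=a-\frac\alpha2|a|$, which is $2$-Lipschitz and vanishes at zero. Let $x'_1,\dots,x'_m$ be an independent copy of the sample. Since $\mathbb Ex'_t=0$, the sum defining $Y_\alpha$ equals
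$$
\mathbb E_{x'}\sum_t\Big[\psi(\lambda\cdot x_t)-\psi(\lambda\cdot x'_t)-\tfrac\alpha2\big(|\lambda\cdot x_t|+|\lambda\cdot x'_t|\big)\Big].
$$
Exchanging $x_t$ and $x'_t$ negates the first difference and preserves the penalty. Let $V$ have rows $x_t$, let $\xi_t$ be independent uniform signs, and put $X_f=\sum_t\xi_t\psi(f_t)$. Jensen's inequality and the triangle inequality give
$$
\|(Y_\alpha)_+\|_{L_4}\le2\|Y'\|_{L_4},\qquad Y'=\max_{f\in V\Delta_n}\big(X_f-\tfrac\alpha2\|f\|_1\big)_+ .
$$

Condition on $V$. Let $G_R=\sup_{f\in T_R}|X_f|$, with $G_R=0$ if $T_R$ is empty. The increments $X_f-X_{f'}$ are sub-Gaussian at scale $O(\|f-f'\|_2)$. For such a process, Dudley's inequality [VW96, Corollary 2.2.5] bounds the sub-Gaussian norm of $\sup_{f,f'\in T}|X_f-X_{f'}|$ by $O(J(T))$. Each single $f\in T_R$ has $\|X_f\|_{L_{12}}\lesssim\|f\|_2\le\sqrt R$.

For $R\le m$, the quantity $\sqrt R$ is at most either bound in Lemma 3.3. For $R>m$, we have $T_R=T_m$. Hence, for all $R>0$,
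$$
\|G_R\|_{L_{12}}\le AR^\kappa
$$
holds both with $(A,\kappa)=(Cn^{1/4},1/2)$ and with $(A,\kappa)=(C(m\ell)^{1/3},1/3)$.

Fix either pair, and define $R_0$ by $AR_0^\kappa=\alpha R_0$. Splitting according to the size of $\|f\|_1$ gives
$$
Y'\le G_{R_0}+\sum_{j\ge1}\big(G_{2^jR_0}-2^{j-2}\alpha R_0\big)_+ .
$$
Since $(G-b)_+\le G^3/b^2$ for $G\ge0$ and $b>0$, the $j$th term has $L_4$ norm at most
$$
\frac{(2^{j\kappa}\alpha R_0)^3}{(2^{j-2}\alpha R_0)^2}\le16\cdot2^{-j/2}\alpha R_0 .
$$
Thus $\|Y'\|_{L_4}\lesssim\alpha R_0$. For the first pair, $\alpha R_0=A^2/\alpha\lesssim\sqrt n/\alpha$. For the second, $\alpha R_0=A^{3/2}/\sqrt\alpha\lesssim\sqrt{m\ell/\alpha}$. These bounds do not depend on $V$. ∎

*Proof of Theorem 3.1.* We always have $Z\le m$. For $0<z\le m$, apply Lemmas 3.2 and 3.4 with $\alpha=z/(2m)$. Markov's inequality for the fourth moment gives
$$
\Pr[Z>z]\le\Pr[Y_\alpha>\varepsilon m/4]\lesssim\min\Big\{\Big(\frac{\sqrt n}{\varepsilon z}\Big)^4,\ \Big(\frac{\ell}{\varepsilon^2z}\Big)^2\Big\}.
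$$
Integrating, and using that probabilities are at most one, yields $\mathbb EZ\lesssim\min\{\sqrt n/\varepsilon,\ \ell/\varepsilon^2\}$. This proves the claim when $n\varepsilon^2\le1$.

Now let $n\varepsilon^2>1$. If $m\le\varepsilon^{-2}$, then $Z\le m\le M(n,\varepsilon)$. Otherwise $\ell\le1+\ln(1+n\varepsilon^2)\le2(1+\ln(n\varepsilon^2))$, and the claim follows again. ∎

## 4 Learning with Hidden and Public Samples

### 4.1 Hidden Samples

Applying the trimming theorem once per action gives a sharp analysis of the scheme of [DX16].

**Theorem 4.1.** *Fix $\varepsilon,\gamma\in(0,1]$. The following algorithm is an $(\varepsilon,\gamma)$-hidden learner with $K=O(nM(n,\varepsilon)/\gamma)$ samples.*

> **Empirical Linear Program [DX16]**
>
> Given the state $\theta$, insert it at a uniformly random position $t^*$ among the samples, obtaining a list $\theta_1,\dots,\theta_m$ with $m=K+1$. With a fixed tie-breaking rule, choose $\pi_1,\dots,\pi_m\in\Delta_n$ to maximize $\sum_{t,i}\pi_{t,i}s_i(\theta_t)$ subject to
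> $$\sum_t\pi_{t,i}\,(v_{ij}(\theta_t)-\varepsilon)\le0\qquad\text{for all }i,j.$$
> Recommend an action drawn from $\pi_{t^*}$.

*Proof.* Honest recommendations are feasible, so the program has a solution. The list is i.i.d. and independent of $t^*$. The averaged scheme $\bar\varphi$ therefore satisfies, for every bounded function $F$,
$$
\mathbb E[\bar\varphi_i(\theta)F(\theta)]=\frac1m\,\mathbb E\sum_t\pi_{t,i}F(\theta_t).
$$
Taking $F=v_{ij}-\varepsilon$ proves obedience. Taking $F=s_i$ and summing over $i$ shows that $mU_\mu(\bar\varphi)$ is the expected value of the program.

To bound this value, fix any $0$-obedient scheme $\varphi$ and independently draw labels $I_t\sim\varphi(\theta_t)$. Condition on all the labels. The states with label $i$ are i.i.d., and by obedience their vectors $(v_{ij}(\theta_t))_{j\in[n]}$ have nonpositive mean. Applying Theorem 3.1 to each label gives weights $w_t\in[0,1]$ such that
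$$
\sum_{t:I_t=i}w_t(v_{ij}(\theta_t)-\varepsilon)\le0\quad\text{for all }i,j,\qquad \mathbb E\sum_t(1-w_t)\lesssim nM(n,\varepsilon).
$$
At $\theta_t$, recommend $I_t$ with probability $w_t$ and be honest otherwise. This solution is feasible by Fact 2.2. Its value is at least $\sum_ts_{I_t}(\theta_t)-\sum_t(1-w_t)$. Taking expectations, and then the supremum over $\varphi$, gives
$$
U_\mu(\bar\varphi)\ge\mathrm{OPT}(\mu)-O\Big(\frac{nM(n,\varepsilon)}{K+1}\Big).\qquad∎
$$

### 4.2 Public Samples

The preceding argument proves obedience only after averaging over $S$. For public samples we use a game. An opponent keeps one account for each deviation $i\to j$ and bets that the deviation is profitable. At every state, the sender maximizes utility minus the opponent's winnings. At the end, the accounts certify which recommendations are safe.

**Theorem 4.2.** *Fix $n\ge2$ and $\varepsilon,\gamma,\delta\in(0,1)$. The following algorithm is an $(\varepsilon,\gamma,\delta)$-public learner with $K=O(n\ln(n/\delta)/(\varepsilon^2\gamma))$ samples. It uses $O(n^2)$ arithmetic operations per sample.*

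> **Best Response against Betting**
>
> Set $\eta=\varepsilon/4$, $B=18/\varepsilon^2$, and $W^{(1)}_{ij}=B/n$ for all $i,j$. In round $t=1,\dots,K$, define the rule
> $$a_t(\theta)=\arg\max_i\Big\{s_i(\theta)-\eta\sum_jW^{(t)}_{ij}v_{ij}(\theta)\Big\},$$
> breaking ties by index. Draw $\theta_t$ and let $i=a_t(\theta_t)$. Set $W^{(t+1)}_{ij}=W^{(t)}_{ij}(1+\eta v_{ij}(\theta_t))$ for all $j$, and leave the other rows unchanged.
>
> Let $N_i=|\{t:a_t(\theta_t)=i\}|$. Call action $i$ *certified* if, for every $j$,
> $$Q_{ij}:=(1+\varepsilon^2/8)^{N_i}\,W^{(1)}_{ij}/W^{(K+1)}_{ij}\ \ge\ n^2/\delta .$$
> Return the scheme that draws $t$ uniformly from $[K]$, recommends $a_t(\theta)$ if this action is certified, and recommends $b(\theta)$ otherwise.

*Proof.* All accounts remain positive, and $a_t$ depends only on $\theta_1,\dots,\theta_{t-1}$. With $\theta$ denoting a fresh state, put
$$
P_i=\sum_t\Pr_\theta[a_t(\theta)=i],\qquad D_{ij}=\sum_t\mathbb E_\theta\big[\mathbf 1[a_t(\theta)=i]\,(v_{ij}(\theta)-\varepsilon)\big].
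$$

*Obedience.* For $|v|\le1$, our choice of $\eta$ gives
$$
(1+\eta v)\big(1-\eta(v-\varepsilon)\big)\ge1-\eta^2+\eta\varepsilon(1-\eta)\ge1+\varepsilon^2/8 .
$$
The factor that round $t$ contributes to $Q_{ij}$ is therefore at most $1-\eta\mathbf 1[a_t(\theta_t)=i](v_{ij}(\theta_t)-\varepsilon)$. Taking conditional expectations round by round and using $1-y\le e^{-y}$, we obtain
$$
\mathbb E\big[Q_{ij}\,e^{\eta D_{ij}}\big]\le1 .
$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $Q_{ij}e^{\eta D_{ij}}\le n^2/\delta$ for all pairs. On this event, every certified $i$ has $D_{ij}\le0$ for all $j$. The returned scheme is then $\varepsilon$-obedient by Fact 2.2.

*Utility before certification.* Let $\Phi_t=\sum_{i,j}W^{(t)}_{ij}$, so $\Phi_1=nB$. For any $0$-obedient $\varphi$, the definition of $a_t$ gives
$$
s_{a_t(\theta_t)}(\theta_t)-(\Phi_{t+1}-\Phi_t)\ge\sum_i\varphi_i(\theta_t)\Big(s_i(\theta_t)-\eta\sum_jW^{(t)}_{ij}v_{ij}(\theta_t)\Big).
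$$
Given the past, the right side has expectation at least $U_\mu(\varphi)$. Summing over rounds yields
$$
\mathbb E\sum_tU_\mu(a_t)\ge K\cdot\mathrm{OPT}(\mu)+\mathbb E\Phi_{K+1}-nB.\tag{2}
$$

*Cost of certification.* If $i$ is not certified, some $j$ has $Q_{ij}<n^2/\delta$. Since $\ln(1+\varepsilon^2/8)\ge\varepsilon^2/9$ and $\ln y\le y$, this implies
$$
2N_i\le B\ln(n^3/\delta)+B\ln\big(W^{(K+1)}_{ij}/B\big)\le B\ln(n^3/\delta)+W^{(K+1)}_{ij}.
$$
A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb Ee^{-X}\le e^{-p/2}$. Applying this round by round gives $\mathbb Ee^{P_i/2-N_i}\le1$. Since $y_+\le e^y$, it follows that $\mathbb E(P_i-2N_i)_+\le2$. Hence
$$
\mathbb E\sum_{i\text{ not certified}}P_i\le2n+nB\ln(n^3/\delta)+\mathbb E\Phi_{K+1}.\tag{3}
$$
Finally, $KU_\mu(\varphi^S)\ge\sum_tU_\mu(a_t)-\sum_{i\text{ not certified}}P_i$. When we subtract (3) from (2), the opponent's final wealth cancels:
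$$
\mathbb EU_\mu(\varphi^S)\ge\mathrm{OPT}(\mu)-\frac{n\big(2+B+B\ln(n^3/\delta)\big)}{K}.\qquad∎
$$

## 5 Matching Lower Bounds

Throughout this section, $0<\varepsilon\le1/64$ and $0<\gamma\le1/4$. Both lower bounds use priors made of many rare subproblems.

**Typed priors.** Call $N$ of the actions *targets* and the others *alternatives*. We use two kinds of states.

- In the *idle* state, the sender's payoffs are all zero. The receiver gets $0$ from targets and $1/2$ from alternatives.
- A state of *type* $i\in[N]$ has a vector $w$ with one entry $w_j\in[-1,1]$ per alternative. The sender gets $1$ from target $i$ and $0$ otherwise. The receiver gets $1/2$ from target $i$, $0$ from the other targets, and $1/2+w_j/4$ from alternative $j$.

A *typed prior* gives each type probability $q=2\gamma/N$ and puts the remaining mass on the idle state.

**Fact 5.1.** *Under a typed prior, the following hold.*

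*(a) For each target $i$ and alternative $j$, every $\varepsilon$-obedient scheme satisfies*
$$\mathbb E[\varphi_iw_j\mid\text{type }i]\le4\varepsilon\,\mathbb E[\varphi_i\mid\text{type }i]\le4\varepsilon .$$

*(b) If $w$ has mean zero within every type, then any learner with expected utility at least $\mathrm{OPT}-\gamma$ has a type $i$ with $\mathbb E_S\mathbb E[\varphi^S_i\mid\text{type }i]\ge1/2$.*

*Proof.* Outside type $i$ we have $v_{ij}\ge1/4\ge\varepsilon$, so these states contribute nonnegatively to (1). Within type $i$ we have $v_{ij}=w_j/4$. This proves (a).

For (b), recommending $i$ on type $i$ and an alternative on the idle state is $0$-obedient. Hence $\mathrm{OPT}=2\gamma$. The learner's expected utility is $2\gamma$ times the average over $i$ of the quantity in (b), and it is at least $\gamma$. ∎

**Tilted priors.** Fix a typed prior $\mu_0$ and a type $i$. Suppose that a fraction $\rho$ of this type consists of *informative* states, indexed by a uniform $z\in\{\pm1\}^d$. For $\beta\in(0,1]$ and $j\in[d]$, obtain $\mu_j$ by multiplying the probabilities of these states by $1+\beta z_j$. Let $L_j(S)$ be the likelihood ratio of $\mu_j^K$ to $\mu_0^K$, and let $\mathbb E_0$ denote expectation over $S\sim\mu_0^K$. Put
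$$
\bar L=\frac1d\sum_jL_j,\qquad\Lambda=\exp(Kq\rho\beta^2).
$$

**Fact 5.2.** *We have $\mathbb E_0L_j^2\le\Lambda$ and $\mathbb E_0|\bar L-1|\le\sqrt{\Lambda/d}$. If $\beta^2\le1/2$, then also $\mathbb E_0[1/L_j]\le\Lambda^2$.*

*Proof.* Independence gives $\mathbb E_0L_jL_k=(1+q\rho\beta^2\mathbf 1[j=k])^K$. This proves the first claim and shows that $\bar L$, whose mean is one, has variance at most $\Lambda/d$. Likewise, $\mathbb E_0[1/L_j]=(1+q\rho\beta^2/(1-\beta^2))^K$. ∎

### 5.1 Hidden Samples

The construction has two parts. First, $d$ constraints force the sender to give up most informative states until a tilt in any one coordinate can be detected. Second, one further constraint transfers this loss to the other states of the same type, which may be far more common.

**Theorem 5.3.** *For $n\ge2$, every $(\varepsilon,\gamma)$-hidden learner needs $K\gtrsim nM(n,\varepsilon)/\gamma$ samples.*

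*Proof.* By averaging over the learner's coins, we may assume that $\varphi^S$ is determined by $S$.

Suppose first that $n\ge514$. Take $N=\lfloor n/2\rfloor$ targets, and index the alternatives by $0,1,\dots,d$. Then $d=n-N-1\ge\max\{256,n/3\}$. Set
$$
\beta=\max\{64\varepsilon,\ 16/\sqrt d\}\le1,\qquad\rho=32\varepsilon/\beta\le1/2 .
$$
Under $\mu_0$, a state of any type is

- *plain* with probability $1-\rho$, with $w_0=\rho/(1-\rho)$ and $w_1=\dots=w_d=0$;
- *informative* with probability $\rho$, with $w_0=-1$ and $(w_1,\dots,w_d)=z$.

The vector $w$ has mean zero. Fix the type $i$ given by Fact 5.1(b), and tilt this type. Let $p_S$ and $g_S(z)$ be the probabilities that $\varphi^S$ recommends $i$ at the plain and informative states of type $i$. For uniform $z$, write $\bar g_S=\mathbb E_zg_S(z)$ and $\hat g_S(j)=\mathbb E_z[g_S(z)z_j]$. Bessel's inequality gives $\sum_j\hat g_S(j)^2\le1$.

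Apply Fact 5.1(a) to the averaged scheme under $\mu_0$, with alternative $0$. It gives $\mathbb E_0[p_S-\bar g_S]\le4\varepsilon/\rho\le1/8$. By the choice of $i$,
$$
\tfrac12\le(1-\rho)\mathbb E_0p_S+\rho\,\mathbb E_0\bar g_S\le\mathbb E_0\bar g_S+\tfrac18.\tag{4}
$$

Next apply Fact 5.1(a) to the averaged scheme under $\mu_j$, with alternative $j$. Since $z_j(1+\beta z_j)=z_j+\beta$, we obtain
$$
\mathbb E_0\big[L_j\,(\hat g_S(j)+\beta\bar g_S)\big]\le4\varepsilon/\rho=\beta/8 .
$$
By Cauchy–Schwarz, $\frac1d\sum_j\mathbb E_0[L_j|\hat g_S(j)|]\le\sqrt{\Lambda/d}$. Averaging the last display over $j$ and using Fact 5.2 therefore gives
$$
\mathbb E_0\bar g_S\le\mathbb E_0[\bar L\bar g_S]+\sqrt{\Lambda/d}\le\frac18+\frac2\beta\sqrt{\Lambda/d}.\tag{5}
$$
Together, (4) and (5) imply $\Lambda\ge d\beta^2/64=\max\{64d\varepsilon^2,4\}$. Since $\ln\Lambda=32Kq\varepsilon\beta$, we conclude that
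$$
K\gtrsim\frac n\gamma\cdot\frac{\ln\max\{64d\varepsilon^2,4\}}{\varepsilon\beta}.
$$
If $n\varepsilon^2\le1$, then $\beta\lesssim n^{-1/2}$. If $n\varepsilon^2>1$, then $\beta\lesssim\varepsilon$ and $\ln(64d\varepsilon^2)\ge1+\ln(n\varepsilon^2)$. In both cases $K\gtrsim nM(n,\varepsilon)/\gamma$.

For $2\le n<514$, we have $n\varepsilon^2<1$, so it suffices to show $K\gtrsim1/(\varepsilon\gamma)$. Use one target, let every alternative be a copy of alternative $0$ above, and set $\rho=8\varepsilon$. Compare the resulting prior $\mu_0$ with the typed prior in which every non-idle state is plain.

Under the latter prior, $w_0>4\varepsilon$ on the whole type, and every sample without informative states has positive probability. Fact 5.1(a) thus forces $p_S=0$ on all such samples. Under $\mu_0$, a sample contains an informative state with probability at most $Kq\rho$. Fact 5.1(b) now gives
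$$
\tfrac12\le\rho+Kq\rho\le\tfrac18+16K\varepsilon\gamma.\qquad∎
$$

### 5.2 Public Samples

**Theorem 5.4.** *For $n\ge3$ and $0<\delta\le1/64$, every $(\varepsilon,\gamma,\delta)$-public learner needs $K\gtrsim n\ln(n/\delta)/(\varepsilon^2\gamma)$ samples.*

*Proof.* Take $N=d=\lfloor n/3\rfloor$ and $2d$ alternatives. Any remaining actions duplicate an alternative. Under $\mu_0$, every non-idle state is informative, so $\rho=1$, and has $w=(z,-z)$. Fix the type $i$ given by Fact 5.1(b), and tilt it with $\beta=40\varepsilon$. Note that $\beta^2\le1/2$. Define $\bar g_S$ and $\hat g_S(j)$ as before, now for the realized scheme.

Let $E$ be the event that $\bar g_S\ge1/4$ and $\varphi^S$ is $\varepsilon$-obedient under $\mu_0$. Since $\bar g_S\in[0,1]$ has mean at least $1/2$, we have $\Pr_0[E]\ge1/3-\delta\ge1/4$.

On $E$, Fact 5.1(a) for the alternative with entry $-z_j$ gives $\hat g_S(j)\ge-4\varepsilon$. Hence $\hat g_S(j)+\beta\bar g_S\ge6\varepsilon$, and by Fact 5.1(a) the scheme is not $\varepsilon$-obedient under $\mu_j$. The learner's guarantee under $\mu_j$ therefore implies
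$$
\mathbb E_0[L_j\mathbf 1_E]\le\delta\qquad\text{for every }j\in[d].
$$

We combine this with Fact 5.2 in two ways. Averaging over $j$ gives $\delta\ge1/4-\sqrt{\Lambda/d}$, so $\Lambda\ge d/25$. Cauchy–Schwarz gives
$$
\tfrac14\le\sqrt{\mathbb E_0[L_j\mathbf 1_E]\;\mathbb E_0[1/L_j]}\le\sqrt\delta\,\Lambda,
$$
so $\Lambda\ge\delta^{-1/6}\ge2$. Together these show that $Kq\beta^2=\ln\Lambda\gtrsim\ln(n/\delta)$. Substituting $q=2\gamma/N$ and $\beta=40\varepsilon$ completes the proof. ∎

## Appendix A: Proof of Lemma 3.3

Write $T=T_R$. Any two points $f,f'\in T$ satisfy $\|f-f'\|_1\le2R$ and $\|f-f'\|_\infty\le2$, so $T$ has Euclidean diameter at most $2\sqrt R$. For $H\subseteq[m]$, let $f_H$ be $f$ with the coordinates outside $H$ set to zero.

We use two standard results [Ver18, Corollary 4.2.13 and Theorem 7.4.1].

- **Volume bound.** For $y\in(0,1]$, a set of diameter at most $u$ in a $D$-dimensional Euclidean space splits into at most $(5/y)^D$ parts of diameter at most $yu$.
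- **Sudakov's inequality.** For bounded $A\subset\mathbb R^m$ and a standard Gaussian vector $g$, we have $\ln\mathcal N(A,u)\lesssim u^{-2}(\mathbb E\sup_{a\in A}\langle g,a\rangle)^2$.

For $k>0$, let $h(k)=k(1+\ln(1+n/k))$. This function is increasing, and $h(ck)\le c\,h(k)$ for $c\ge1$.

**Lemma A.1.** *For every $H\subseteq[m]$ and integer $k\ge1$, the set $T$ splits into at most $e^{h(k)}$ parts, within each of which*
$$
\|(f-f')_H\|_2^3\le56R\sqrt{|H|}/k .
$$

*Proof.* Given $f=V\lambda$, draw $k$ columns of $V$ independently according to $\lambda$, and let $\tilde f$ be their average. Each $\tilde f_t-f_t$ is an average of $k$ independent centered variables bounded by $2$, so its fourth moment is at most $48/k^2$. Some multiset of $k$ columns therefore has $\|(\tilde f-f)_H\|_4^4\le48|H|/k^2$. Assign $f$ to one such multiset. There are at most $\binom{n+k-1}{k}\le e^{h(k)}$ multisets.

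If $f$ and $f'$ share a multiset, then $a=(f-f')_H$ satisfies $\|a\|_4^4\le768|H|/k^2$ and $\|a\|_1\le2R$. Hölder's inequality gives
$$
\|a\|_2^6\le\|a\|_1^2\|a\|_4^4\le3072R^2|H|/k^2.\qquad∎
$$

**The bound $(m\ell R)^{1/3}$.** Let $u_1=(R\ell/\sqrt m)^{1/3}$, and consider $u=yu_1$ with $y\ge1$. If $u\ge2\sqrt R$, one part suffices. Otherwise, since $R\le m$,
$$
k_*:=\frac{R\sqrt m}{u^3}=\frac{m}{\ell y^3}\ge\frac18 .
$$
Apply Lemma A.1 with $H=[m]$ and $k=\lceil56k_*\rceil\le64k_*$. The parts have diameter at most $u$, so
$$
\ln\mathcal N(T,yu_1)\lesssim h(k_*)\le\frac{m}{\ell y^3}(\ell+\ln\ell+3\ln y)\lesssim my^{-3}(1+\ln y).
$$
For $y<1$, we refine the partition at $y=1$ using the volume bound in dimension $m$. This gives $\ln\mathcal N(T,yu_1)\lesssim m\ln(5/y)$. Integrating the square roots yields $J(T)\lesssim u_1\sqrt m=(m\ell R)^{1/3}$.

**The bound $n^{1/4}R^{1/2}$.** Let $u_0=R^{1/2}n^{-1/4}$, so that $T$ has diameter at most $2n^{1/4}u_0$. The main step is to halve the diameter of a part.

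**Lemma A.2.** *Let $u=yu_0$ with $1\le y\le2n^{1/4}$. Every $T'\subseteq T$ of diameter at most $2u$ satisfies*
$$
\ln\mathcal N(T',u)\lesssim ny^{-9/4}(1+\ln y).
$$

*Proof.* Let $P$ be the orthogonal projection onto the column space of $V$. Its diagonal entries are nonnegative and sum to at most $n$. Put $\tau=y^{-3/4}/u_0$, and split the coordinates into
$$
H=\{t:P_{tt}>\tau^2\},\qquad L=[m]\setminus H .
$$
Then $|H|\le n/\tau^2$. Since $T$ lies in the column space, all $f,f'\in T'$ satisfy
$$
\|f-f'\|_2=\|P(f-f')\|_2\le\|(f-f')_H\|_2+\|P((f-f')_L)\|_2.\tag{6}
$$
We construct one partition for each term on the right.

For the first term, note that
$$
\frac{R\sqrt{|H|}}{u^3}\le\frac{R\sqrt n}{\tau u^3}=ny^{-9/4},
$$
and that $ny^{-9/4}\ge1/5$ in the stated range of $y$. Lemma A.1 with $k=\lceil448\,ny^{-9/4}\rceil$ makes the first term at most $u/2$ within each part. The logarithm of the number of parts is at most $h(k)\lesssim ny^{-9/4}(1+\ln y)$.

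For the second term, fix $f_0\in T'$ and let $A=\{P((f-f_0)_L):f\in T'\}$. For a standard Gaussian vector $g$, the coordinate $(Pg)_t$ is Gaussian with variance $P_{tt}$. Hence
$$
\mathbb E\|(Pg)_L\|_6^6=15\sum_{t\in L}P_{tt}^3\le15\tau^4n .
$$
Hölder's inequality and the interpolation bound $\|a\|_{6/5}\le\|a\|_1^{2/3}\|a\|_2^{1/3}$ give
$$
\mathbb E\sup_{a\in A}\langle g,a\rangle=\mathbb E\sup_{f\in T'}\langle(Pg)_L,f-f_0\rangle\le(15\tau^4n)^{1/6}(2R)^{2/3}(2u)^{1/3}.
$$
Since $\tau R/u=\sqrt n\,y^{-7/4}$, Sudakov's inequality yields
$$
\ln\mathcal N(A,u/2)\lesssim n^{1/3}(\tau R/u)^{4/3}=ny^{-7/3}\le ny^{-9/4}.
$$
Pull this partition of $A$ back to $T'$ and intersect it with the first partition. By (6), every resulting part has diameter at most $u$. ∎

To finish, fix $y\ge1$. If $y>2n^{1/4}$, then $\mathcal N(T,yu_0)=1$. Otherwise, apply Lemma A.2 successively at the scales $2^jy$, from the largest $j$ with $2^jy\le2n^{1/4}$ down to $j=0$. This gives
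$$
\ln\mathcal N(T,yu_0)\lesssim\sum_{j\ge0}n(2^jy)^{-9/4}\big(1+\ln(2^jy)\big)\lesssim ny^{-9/4}(1+\ln y).
$$
For $y<1$, we refine the partition at $y=1$ using the volume bound in the column space, which has dimension at most $n$. This gives $\ln\mathcal N(T,yu_0)\lesssim n\ln(5/y)$. Therefore
$$
J(T)\lesssim u_0\sqrt n\left(\int_0^1\sqrt{\ln(5/y)}\,dy+\int_1^\infty y^{-9/8}\sqrt{1+\ln y}\,dy\right)\lesssim n^{1/4}R^{1/2},
$$
which completes the proof of Lemma 3.3. ∎
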